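# Storage costs and the limits of distribution-free gains from robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether distributional robustness improves on sample average approximation usually depends on the unknown distribution. Keehan, Philpott, and Anderson found an exception: when one product is traded under a quadratic storage cost, a little robustness pays whatever the price distribution. We determine how far this extends. Consider any number of products, bounded nondegenerate prices that are independent across stages, and a differentiable strictly convex storage cost growing faster than the power 4/3. Let an adversary move each sampled price by at most a given radius. Small radii lower the expected cost per stage for every distribution and sample size if and only if the total non-robust target stock is convex in the forecast price rises. Otherwise there is a distribution for which every radius is harmful at all large sample sizes. For one product the condition is that marginal cost be concave. For quadratic costs it is that robustness never raise the stock of any product, and this fails already with two products. We also treat shared storage facilities and other shapes of ambiguity set.

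## 1 Introduction

A merchant who buys, stores, and sells goods at random prices faces the recursion

$$V(x,p)=\min_{w\ge 0}\{-p\cdot(x-w)+C(w)+\mathbb{E}[V(w,q)]\},\tag{1}$$

where $x$ is the stock on hand, $p$ and $q$ are the current and next prices, and $C(w)$ is the cost of storing $w$. When only price samples are available, the merchant can use Sample Average Approximation (SAA), or guard against unrepresentative samples by Distributionally Robust Optimisation (DRO). Keehan, Philpott, and Anderson (n.d., Theorem 2) studied one product with $C(w)=\frac12w^2$. They showed that a small amount of robustness beats SAA out-of-sample irrespective of the price distribution.

Such a guarantee recalls the existence theorem for ridge regression (Hoerl and Kennard, 1970), but it is unusual in DRO. Anderson and Philpott (2022) computed the marginal value of robustness for quadratic problems, and found that it depends on features of the distribution such as skew. Gotoh, Kim, and Lim (2023) showed that with large samples optimism may be needed in place of pessimism, and Lam (2021) gave asymptotic limits on improving SAA. The later comparison of policies by Keehan, Philpott, and Anderson (2025) also turns on the price distribution.

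The distribution is unknown to the merchant, whereas the storage cost is known. We therefore ask which storage costs and ambiguity sets admit a guarantee for all distributions and all sample sizes. To our knowledge these have not been characterised before.

### 1.1 The trading model

The dairy application that motivated (1) involves many products, so we allow $d\ge1$ of them and assume the following throughout.

- Price vectors are independent across stages, with common distribution $\mathbb{P}$ and mean $\mu$. The support of $\mathbb{P}$ is bounded and is not a single point. Prices of different products may be dependent.
- The cost $C:\mathbb{R}^d_+\to\mathbb{R}$ is continuously differentiable and strictly convex, with $C(0)=0$, $\nabla C(0)=0$, and $C(w)/|w|\to\infty$ as $|w|\to\infty$. When $d=1$ we write $c=C'$.

If $w_t$ is stored at stage $t$ and everything is sold at stage $T$, the total cost is

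$$-p_0\cdot x+\sum_{t=0}^{T-1}\big(C(w_t)-(p_{t+1}-p_t)\cdot w_t\big).$$

As in the one-product model, the stages decouple: storing $w$ at price $p$ contributes $C(w)-(\mu-p)\cdot w$ in expectation. We compare policies by their expected cost per stage.

The paper makes three contributions. Firstly, we show that the guarantee is decided by the convexity of a single function, which we call the exposure. The equivalence holds under a growth condition, for box-shaped ambiguity with any cost and for any convex shape when $C$ has a continuous positive definite Hessian. Secondly, for one product we show that the quadratic is the last power for which the guarantee holds. Beyond it, no sample-dependent ambiguity set with a bounded, nonzero first-order effect restores the guarantee. Lastly, for several products we classify the quadratic costs and the systems of shared storage that retain it.

## 2 Supporting theory

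Let $S=(\xi_1,\dots,\xi_N)$ be independent samples from $\mathbb{P}$, with average $\bar\xi$. Fix a compact convex set $B\subset\mathbb{R}^d$ with $0$ in its interior, and put $h(w)=\max_{b\in B}b\cdot w$. The ambiguity set of radius $\theta$ is

$$\mathbb{P}_\theta(S)=\Big\{\tfrac1N\textstyle\sum_{i=1}^N\delta_{\zeta_i}\ \Big|\ \zeta_i\in\xi_i-\theta B\Big\}.\tag{2}$$

The choice $d=1$, $B=[-1,1]$ is that of Keehan, Philpott, and Anderson (n.d.). We call $B=\prod_i[-b_i,b_i]$ a *box*, and then $h(w)=b\cdot w$ for $w\ge0$. The *cube* has every $b_i=1$.

Following those authors, we robustify the decoupled problem. Write

$$m=\mu-p,\qquad \varepsilon=\bar\xi-\mu,\qquad z=m+\varepsilon$$

for the true expected price rise, the sampling error, and the forecast price rise. Minimising the worst case of $C(w)-(\mathbb{E}_\nu[q]-p)\cdot w$ over $\nu\in\mathbb{P}_\theta(S)$ gives the target stock

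$$w_\theta(z)=\arg\min_{w\ge0}\{C(w)+\theta h(w)-z\cdot w\}.\tag{3}$$

The SAA policy is $w_0$, and for a box $w_\theta(z)=w_0(z-\theta b)$. The out-of-sample cost per stage is

$$J(\theta)=\mathbb{E}[C(w_\theta(z))-m\cdot w_\theta(z)],$$

where $p\sim\mathbb{P}$ is independent of $S$. We say that $(C,B)$ is *reliable* if, for every $\mathbb{P}$ and every $N\ge1$, we have $J(\theta)<J(0)$ for all sufficiently small $\theta>0$. How small may depend on $\mathbb{P}$ and $N$.

Put $H_\theta(z)=h(w_\theta(z))$, and define the *exposure* to be

$$H(z)=H_0(z)=h(w_0(z)).$$

For the cube this is the total stock held by SAA. As a function it depends on neither $\mathbb{P}$ nor $N$.

The minimiser in (3) is unique and satisfies $C(w)\le z\cdot w$, so it is locally bounded and jointly continuous in $(\theta,z)$. If $z\le0$ then $w_\theta(z)=0$. If $z$ has a positive coordinate then $H(z)>0$, because $\nabla C(0)=0$. By Danskin's theorem, the optimal value in (3) has $z$-gradient $-w_\theta$ and $\theta$-derivative $H_\theta$. Hence

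$$\Delta_\theta(z):=\int_0^\theta H_t(z)\,dt\quad\text{satisfies}\quad\nabla\Delta_\theta=w_0-w_\theta.\tag{4}$$

We call a distribution *smooth* if it has an infinitely differentiable density of compact support.

**Lemma 1.** *Let $D_\theta=\Delta_\theta-\theta H_\theta$. Then $0\le D_\theta\le\theta(H-H_\theta)$ and*

$$J(0)-J(\theta)=\mathbb{E}[\varepsilon\cdot\nabla\Delta_\theta(z)]-\mathbb{E}[D_\theta(z)].\tag{5}$$

*If $\mathbb{P}$ is smooth, then all $y$-derivatives of $G_t(y)=\mathbb{E}[H_t(m+y)]$ exist and are continuous in $(t,y)$, and*

$$\mathbb{E}[\varepsilon\cdot\nabla\Delta_\theta(z)]=\int_0^\theta\mathbb{E}[\varepsilon\cdot\nabla G_t(\varepsilon)]\,dt.\tag{6}$$

*Proof.* The function $\Delta_\theta$ is the increase in the optimal value of (3) between radii $0$ and $\theta$, so

$$D_\theta(z)=\big(C(w_\theta)-z\cdot w_\theta\big)-\big(C(w_0)-z\cdot w_0\big).$$

Optimality of $w_0$ gives the lower bound, and optimality of $w_\theta$ gives the upper bound. Substituting $m=z-\varepsilon$ in $J$ gives (5).

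If $m$ has smooth density $f$, then $G_t(y)=\int H_t(x)f(x-y)\,dx$, which may be differentiated under the integral. Differentiating $\mathbb{E}[\Delta_\theta(m+y)]=\int_0^\theta G_t(y)\,dt$ and using the independence of $m$ and $\varepsilon$ gives (6). □

The term $D_\theta$ is the in-sample price of robustness, and it is $o(\theta)$ uniformly on bounded sets. As in Anderson and Philpott (2022), we study the first-order term that remains.

## 3 Convex exposure

If $H$ is convex, Jensen's inequality says that SAA is on average at least as exposed as the optimal policy. This inequality need not be strict. The next lemma supplies a second source of gain for that case.

**Lemma 2.** *If $H$ is convex, then*

$$\Lambda:=\mathbb{E}[H(z)-H(m)]+\mathbb{E}[H(m)\mathbf{1}\{z=0\}]>0.$$

*Proof.* Both terms are non-negative. Suppose that the first is zero. The continuous non-negative function $p\mapsto\mathbb{E}[H(\bar\xi-p)]-H(\mu-p)$ then vanishes on the support of $\mathbb{P}$. Let $K$ be the convex hull of this support and $L$ the linear span of $K-K$.

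For $p$ in the support, choose $g_p\in\partial H(\mu-p)$. The non-negative convex function

$$q\mapsto H(q-p)-H(\mu-p)-g_p\cdot(q-\mu)$$

vanishes on the support of $\bar\xi$. That set contains the support of $\mathbb{P}$, so the function vanishes on $K$. Since $H(0)=0$, we obtain

$$H(q-p)=g_p\cdot(q-p)\quad\text{for all }q\in K.$$

If a support point $p'$ is close enough to $p$, then $K-p$ and $K-p'$ share a nonempty open subset of $L$. Thus $g_p$ and $g_{p'}$ agree as functionals on $L$, and $H(p'-p)+H(p-p')=0$. Neither $p'-p$ nor $p-p'$ can then have a positive coordinate, so $p'=p$.

The support is therefore discrete, and hence finite. As $\mathbb{P}$ is not a point mass, $\mu-p$ has a positive coordinate for some atom $p$. With positive probability the current price and all samples equal this atom, in which case $z=0$ and $H(m)>0$. □

**Theorem 1.** *Suppose that $H$ is convex and that at least one of the following holds:*

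*(a) $H_\theta$ is convex for every $\theta\ge0$, which is automatic when $B$ is a box;*

*(b) $C$ has a continuous positive definite Hessian on the closed orthant;*

*(c) $\mathbb{P}$ is smooth.*

*Then, for every $N\ge1$,*

$$\liminf_{\theta\downarrow0}\frac{J(0)-J(\theta)}{\theta}\ge\Lambda>0.$$

*In particular, $(C,B)$ is reliable in cases (a) and (b).*

*Proof.* Put $a_\theta(z)=(w_0(z)-w_\theta(z))/\theta$. By Lemmas 1 and 2, it is enough to show that $\liminf\mathbb{E}[\varepsilon\cdot a_\theta(z)]\ge\Lambda$.

In case (c), equation (6) shows that the limit is $\mathbb{E}[\varepsilon\cdot\nabla G_0(\varepsilon)]$. Convexity of $G_0$ bounds this below by $\mathbb{E}[G_0(\varepsilon)-G_0(0)]$, which equals $\Lambda$ because $z\ne0$ almost surely.

In the other cases we show that $a_\theta$ is bounded on bounded sets, uniformly for $\theta\le1$, and that for all $z$ and $m$,

$$\liminf_{\theta\downarrow0}\,(z-m)\cdot a_\theta(z)\ge H(z)-H(m).\tag{7}$$

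Since $a_\theta(0)=0$, the left side exceeds the right by $H(m)$ when $z=0$. Fatou's lemma then gives the result.

In case (a), the functions $\Delta_\theta/\theta$ are convex and uniformly bounded on bounded sets, so their gradients $a_\theta$ are also uniformly bounded there. The gradient inequality gives $(z-m)\cdot a_\theta(z)\ge(\Delta_\theta(z)-\Delta_\theta(m))/\theta$, and (7) follows.

In case (b), the optimality conditions for (3) give

$$w_\theta(z)=w_0(z-\theta b_\theta),\qquad b_\theta\in B,\qquad b_\theta\cdot w_\theta(z)=h(w_\theta(z)).$$

The cost is strongly convex on bounded sets, so $w_0$ is locally Lipschitz. This bounds $a_\theta$. We prove (7) by showing that every limit point of $a_\theta(z)$ lies in $\partial H(z)$.

Fix $z$, and put $w=w_0(z)$, $Q=\nabla^2C(w)$, and $s=\nabla C(w)-z$. Then $s\ge0$ and $s\cdot w=0$. Let $t\downarrow0$ and $u_t\to u$. Expanding the optimality conditions shows that any limit point $v$ of $(w_0(z+tu_t)-w)/t$ satisfies:

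- $(Qv-u)_i=0$ if $w_i>0$;
- $v_i=0$ if $s_i>0$;
- $v_i\ge0$, $(Qv-u)_i\ge0$, and $v_i(Qv-u)_i=0$ otherwise.

These conditions characterise the minimiser of $\frac12v^\top Qv-u\cdot v$ over a polyhedral cone. They therefore have a unique solution $\psi(u)$, which is continuous in $u$. The directional derivative of $H$ is thus $H'(z;u)=h'(w;\psi(u))$.

For $I\subset\{1,\dots,d\}$, let $M_I$ be the symmetric matrix formed by padding $(Q_{II})^{-1}$ with zeros. Taking $I$ to be the support of $\psi(u)$ gives $\psi(u)=M_Iu$. Hence the finitely many closed sets $\{u:\psi(u)=M_Iu\}$ cover $\mathbb{R}^d$.

Pass to a subsequence on which $b_\theta\to b$. Then $b\in\partial h(w)$ and $a_\theta(z)\to a:=-\psi(-b)$. For $u$ near $-b$, any of the closed sets that contains $u$ also contains $-b$, and so has $M_Ib=a$. For these $u$,

$$H'(z;u)\ge b\cdot\psi(u)=(M_Ib)\cdot u=a\cdot u.$$

On the other hand, dividing $h(w_\theta)-h(w)\le b_\theta\cdot(w_\theta-w)$ by $\theta$ and taking limits gives $H'(z;-b)\le-a\cdot b$. The convex function $u\mapsto H'(z;u)-a\cdot u$ therefore has a local minimum of zero at $-b$. It is non-negative everywhere, so $a\in\partial H(z)$. □

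In case (a) we can say which radii are safe. The gradient inequality, (5), and $\Delta_\theta\le\theta H$ give, for every $\theta\ge0$,

$$J(0)-J(\theta)\ge\theta\,\mathbb{E}[H_\theta(z)-H(m)].$$

For the cube, robustness pays for as long as the robust policy holds more total stock on average than the optimal policy. This extends the bias argument of Keehan, Philpott, and Anderson (n.d.) to costs that have no bias–variance decomposition.

## 4 Nonconvex exposure

We now show that convexity cannot be weakened. The current price and the samples come from the same distribution, so we cannot separately choose where $H$ is evaluated and how it is perturbed. The construction instead uses two scales. Ordinary prices place $m$ where $H$ bends the wrong way, and rare distant prices set the direction of the sampling error. To control the stages at which distant prices occur, we assume that

$$d=1\quad\text{or}\quad C(w)/|w|^{4/3}\to\infty\ \text{ as }|w|\to\infty.\tag{8}$$

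**Theorem 2.** *Suppose that (8) holds and $H$ is not convex. Then there are a smooth distribution of positive prices and an integer $N_0$ such that*

$$J(\theta)>J(0)\quad\text{for every }\theta>0\text{ and every }N\ge N_0.$$

*Proof.* We first construct a smooth density $f$ with mean zero and covariance $\Sigma$ such that

$$\operatorname{tr}\Big(\Sigma\int H(x)\nabla^2f(x)\,dx\Big)<0.\tag{9}$$

Some mollification of $H$ is not convex, since a pointwise limit of convex functions is convex. Translating the mollifier gives a smooth density $f_0$ and a vector $e$ with $e^\top\Gamma e<0$, where $\Gamma=\int H\nabla^2f_0$. Let $\bar x$ be the mean of $f_0$.

Choose a smooth density $f_1$ with mean $-\bar x$ whose second-moment matrix $\Sigma_1$ satisfies $\operatorname{tr}(\Sigma_1\Gamma)<0$. To obtain one, take any smooth random vector with mean $-\bar x$ and add $\pm\lambda e$, with an independent fair sign and large $\lambda$. For $R>0$ set

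$$f(x)=\frac{Rf_0(x)+R^{-d}f_1(x/R)}{R+1}.$$

This density has mean zero, and $\Sigma/R\to\Sigma_1$ as $R\to\infty$. Moreover,

$$\int H\nabla^2f=\frac{R}{R+1}\Gamma+\frac{1}{R^2(R+1)}\int H(Rx)\nabla^2f_1(x)\,dx.\tag{10}$$

The growth condition and $C(w_0(z))\le|z||w_0(z)|$ imply $H(z)=o(|z|^3)$. The last term of (10) therefore tends to zero, and (9) holds for large $R$.

When $d=1$ no growth condition is needed. Here $H$ is non-negative and vanishes on $(-\infty,0]$, so it must fail to be convex on $(0,\infty)$. We may take $f_0$ supported there and $f_1(x)=f_0(-x)$, which makes the last term of (10) zero.

Let $m$ have density $f$, and let $\mathbb{P}$ be the law of $\mu-m$, with $\mu$ large enough that prices are positive. The left side of (9) is $\operatorname{tr}(\Sigma\nabla^2G_0(0))$. By continuity there are $\theta_0,\kappa>0$ with $\operatorname{tr}(\Sigma\nabla^2G_t(0))\le-\kappa$ for $0\le t\le\theta_0$.

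The error $\varepsilon$ is bounded, has mean zero and covariance $\Sigma/N$, and satisfies $\mathbb{E}|\varepsilon|^3=O(N^{-3/2})$. Taylor's theorem gives

$$\mathbb{E}[\varepsilon\cdot\nabla G_t(\varepsilon)]\le-\kappa/N+O(N^{-3/2}),$$

uniformly for $0\le t\le\theta_0$. For large $N$, equations (5) and (6) and $D_\theta\ge0$ now give $J(\theta)>J(0)$ on all of $(0,\theta_0]$.

It remains to treat large radii. Since $0$ is interior to $B$ and prices are bounded, there is $\theta_1\ge\theta_0$, independent of $N$, beyond which the robust policy stores nothing and $J$ is constant. As $N\to\infty$, uniform continuity gives

$$J(\theta)-J(0)\to\mathbb{E}[D_\theta(m)]\quad\text{uniformly on }[\theta_0,\theta_1].$$

With positive probability $w=w_0(m)$ is nonzero. Then $(\nabla C(w)-m)\cdot w=0$, so at $w$ the objective of (3), with $z=m$, has radial derivative $\theta h(w)>0$. Hence $w_\theta(m)\ne w$ and $D_\theta(m)>0$. The limit is continuous and positive on $[\theta_0,\theta_1]$, so increasing $N_0$ completes the proof. □

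**Corollary 1.** *Assume (8), and suppose that $B$ is a box or that $C$ has a continuous positive definite Hessian on the closed orthant. Then $(C,B)$ is reliable if and only if $H$ is convex. Under (8) alone, the same equivalence holds when reliability is restricted to smooth distributions.*

## 5 One product

For $d=1$ and $B=[-1,1]$, the exposure is $c^{-1}(z_+)$. This is convex exactly when $c$ is concave.

**Corollary 2.** *With one product, $(C,[-1,1])$ is reliable if and only if $c$ is concave. For $C(w)=w^\gamma/\gamma$ with $\gamma>1$, this means $\gamma\le2$.*

The quadratic cost thus lies on the boundary. Adding any positive multiple of $w^3$ to it destroys the guarantee.

### 5.1 Sample-dependent robustification

One might hope to avoid this by using a different ambiguity set. A set containing the empirical distribution affects the policy only through the lowest mean that it allows, say $\bar\xi-s_\theta(S)$ with $s_\theta(S)\ge0$. We define $J(\theta)$ as before, using the stock $w_0(z-s_\theta(S))$, with $s_0=0$.

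Say that the family has *rate* $\rho$ if $s_\theta(S)/\theta\to\rho(S)$ for every $S$ as $\theta\downarrow0$. Wasserstein balls have rate 1. For modified $\chi^2$ balls of radius $\theta^2$, the rate is the empirical standard deviation. For total variation balls on the sample points, it is proportional to the sample range.

**Theorem 3.** *Let $d=1$ and $N\ge1$, and suppose that prices are known to lie in a bounded open interval $(\alpha,\beta)$.*

*(a) Suppose that $c$ is continuously differentiable, $c'>0$ on $(0,\infty)$, and $c'(0)=0$. Take any family whose rate is bounded and not identically zero on $(\alpha,\beta)^N$. Then there is a distribution on $(\alpha,\beta)$ with at most $N+2$ atoms for which $J(\theta)>J(0)$ at all small $\theta>0$.*

*(b) Suppose that $c$ is twice continuously differentiable and $c'>0$ on $[0,\infty)$. There is a constant $\kappa$, depending only on $c$ and $\beta-\alpha$, such that $s_\theta(S)=\theta e^{\kappa\bar\xi}$ gives $J(\theta)<J(0)$ at all small $\theta>0$, for each nondegenerate distribution on $(\alpha,\beta)$.*

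*Proof.* Put $\phi=c^{-1}$. Differentiating the stage cost gives

$$J'(0+)=-\mathbb{E}[\varepsilon\,\rho(S)\,\phi'(z)\mathbf{1}\{z>0\}].\tag{11}$$

In (a) the expectation will be a finite sum. In (b), dominated convergence applies because $\phi$ is Lipschitz on bounded intervals.

For (a), choose a sample $S^\circ$ with $\rho(S^\circ)>0$ and average $\bar\xi^\circ$, and choose $\tau\in(\max S^\circ,\beta)$. For small $\eta>0$, place positive masses, independent of $\eta$, on the entries of $S^\circ$, on $\bar\xi^\circ-\eta$, and on $\tau$. Give $\tau$ enough mass that $\mu\ge\max S^\circ+\delta$ for a fixed $\delta>0$.

A negative contribution to (11) requires $\bar\xi>\mu$ and $p<\bar\xi$. Then $p\ne\tau$, so $z\ge\delta$. These contributions stay bounded as $\eta\downarrow0$. The event $S=S^\circ$, $p=\bar\xi^\circ-\eta$ has probability bounded below, and on it $\varepsilon\le-\delta$. It contributes at least a fixed positive multiple of $\phi'(\eta)$, which tends to infinity. Hence $J'(0+)>0$ for small $\eta$.

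For (b), take $\kappa>\max_{[0,\beta-\alpha]}(-\phi''/\phi')$. The function

$$k_p(y)=e^{\kappa y}\phi'(y-p)\mathbf{1}\{y>p\}$$

is non-decreasing on $(\alpha,\beta)$ and strictly increasing above $p$. Since $\varepsilon$ has mean zero and is independent of $p$,

$$J'(0+)=-\mathbb{E}[(\bar\xi-\mu)(k_p(\bar\xi)-k_p(\mu))].$$

The integrand is non-negative. It is positive when $p<\mu$ and $\bar\xi\ne\mu$, which has positive probability. □

Part (a) covers every power $\gamma>2$ at every sample size. Part (b) shows that some restriction on the cost is needed for an impossibility result of this breadth.

## 6 Several products

With several products the guarantee can fail even for quadratic costs. Let $C(w)=\frac12w^\top Qw$, with $Q$ symmetric and positive definite, and define $M_I$ as in the proof of Theorem 1. The optimality conditions are

$$w\ge0,\qquad Qw\ge z,\qquad w\cdot(Qw-z)=0.$$

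Thus $w_0(z)=M_Iz$ on the cone $R_I=\{z:M_Iz\ge0,\ QM_Iz\ge z\}$, and these cones cover $\mathbb{R}^d$. Each has an interior point, namely $Qw-s$ where $w$ and $s$ are the indicator vectors of $I$ and its complement.

**Lemma 3.** *For $b\ge0$, the function $b\cdot w_0$ is convex if and only if $M_Ib\ge0$ for every $I$. In that case $QM_Ib\le b$ for every $I$.*

*Proof.* If $b\cdot w_0$ is convex, it lies above each of its linear pieces $z\mapsto(M_Ib)\cdot z$. It vanishes at $z=-e_i$, so $(M_Ib)_i\ge0$.

Conversely, suppose that all $M_Ib\ge0$. For $j\notin I$, block inversion gives

$$(M_{I\cup\{j\}}b)_j=\frac{b_j-(QM_Ib)_j}{Q_{jj}-(QM_IQ)_{jj}}.$$

The denominator is a positive Schur complement, so $(QM_Ib)_j\le b_j$. Equality holds for $j\in I$. For any $z$,

$$(M_Ib)\cdot z\le(M_Ib)\cdot Qw_0(z)\le b\cdot w_0(z),$$

with equality on $R_I$. Hence $b\cdot w_0$ is a maximum of linear functions. □

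The matrix condition is familiar from other settings. Pang and Chandrasekaran (1985) used it to bound the number of pivots in linear complementarity problems. It is also related to solving such problems by linear programming (Mangasarian, 1976) and to the positive cone condition for the lasso (Efron et al., 2004). Corollary 1 makes it an exact test for out-of-sample improvement.

**Theorem 4.** *Let $C(w)=\frac12w^\top Qw$.*

*(a) For a box with half-widths $b$, the following are equivalent: $(C,B)$ is reliable; $(Q_{II})^{-1}b_I\ge0$ for every nonempty $I$; and, for every $z$, each coordinate of $w_\theta(z)$ is non-increasing in $\theta$.*

*(b) For the $\ell_r$ ball with $1\le r<\infty$, the pair $(C,B)$ is reliable if and only if $Q_{ij}\le0$ whenever $i\ne j$.*

*Proof.* The first equivalence in (a) follows from Corollary 1 and Lemma 3. The path $\theta\mapsto w_0(z-\theta b)$ is continuous and piecewise linear, with slopes of the form $-M_Ib$. Each such slope occurs when $z$ is interior to $R_I$. This gives the second equivalence.

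In (b), $h$ is the dual $\ell_{r'}$ norm, where $1<r'\le\infty$. A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse (Berman and Plemmons, 1994, Chapter 6). If $Q$ has this sign pattern, Lemma 3 with $b=e_i$ shows that each coordinate of $w_0$ is convex. Since $h$ is convex and non-decreasing on the orthant, $H$ is convex.

Suppose instead that $\lambda=Q_{ij}/Q_{ii}>0$ for some $i\ne j$. Consider the line

$$z_i=Q_{ii},\qquad z_j=Q_{ij}+t(Q_{jj}-\lambda Q_{ij}),$$

with the other coordinates fixed and sufficiently negative. For small $|t|$, the optimality conditions give $w_0=(1-\lambda t_+)e_i+t_+e_j$. Thus $H=1$ for $t\le0$ and $H=1-\lambda t+o(t)$ for $t>0$, so $H$ is not convex. Corollary 1 completes the proof. □

A box is therefore reliable precisely when a uniform increase in pessimism never makes the merchant store more of any product. A Euclidean ball loses the guarantee as soon as one product raises the marginal storage cost of another.

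Failure is not confined to large samples. Take the cube and

$$C(w)=\tfrac12(w_1+5w_2)^2+\tfrac12w_2^2,$$

so that the second product is bulky. Let prices equal $(0,0)$, $(\eta,0)$, and $(1,6)$ with probabilities $\frac14$, $\frac14$, and $\frac12$. Fix $N$, let $\eta>0$ be small, and let $k$ count the samples equal to $(1,6)$. Stock is held in only two situations:

- If $k\ge1$ and $p\ne(1,6)$, only the second product is stored. For small $\theta$ we have $a_\theta=(0,1/26)$, and $\varepsilon_2=6(k/N-\frac12)$.
- If $k=0$, $p=(0,0)$, and some sample equals $(\eta,0)$, only the first product is stored. For small $\theta$ we have $a_\theta=(1,0)$, and $\varepsilon_1=-\frac12+O(\eta)$.

Adding these contributions in (5) gives

$$J'(0+)=2^{-N-2}\Big(\frac{1-2^{-N}}{2}-\frac{3}{13}\Big)+O(\eta).$$

For each $N\ge1$ this is positive once $\eta$ is small enough, so small radii are harmful.

### 6.1 Shared storage

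Interactions between products often come from common facilities. Let $\mathcal{F}$ be a family of nonempty sets of products that contains all singletons, and suppose that

$$C(w)=\sum_{F\in\mathcal{F}}C_F\Big(\sum_{i\in F}w_i\Big).\tag{12}$$

Each $C_F$ is a one-product cost as in Section 1.1, with derivative $c_F$. We call $\mathcal{F}$ *laminar* if any two of its sets are disjoint or nested, as with tanks inside cool stores inside a site.

**Theorem 5.** *Let $B$ be the cube. The pair $(C,B)$ is reliable for every cost (12) with concave marginal costs $c_F$ if and only if $\mathcal{F}$ is laminar.*

*Proof.* Suppose that $\mathcal{F}$ is laminar. Let $T_F(z)$ be the total SAA stock in the problem restricted to the products and facilities contained in $F$. We show by induction that $T_F$ is convex and non-decreasing. For a singleton it is $c_F^{-1}((z_i)_+)$, which has both properties.

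For larger $F$, the maximal members of $\mathcal{F}$ properly contained in $F$ partition it. Let $U$ be the sum of their total stock functions. The optimality conditions show that $t=T_F(z)$ solves $t=U(z-c_F(t)\mathbf{1})$. The difference of the two sides is strictly increasing in $t$, so the epigraph of $T_F$ is

$$\{(z,t):t\ge0,\ U(z-c_F(t)\mathbf{1})\le t\}.$$

This set is convex because $U$ is convex and non-decreasing and $c_F$ is concave. It is also preserved by decreasing $z$, so $T_F$ is non-decreasing. The exposure is the sum of $T_F$ over maximal $F$, and Theorem 1(a) applies.

If $\mathcal{F}$ is not laminar, choose $F,F'\in\mathcal{F}$ and products $i\in F\setminus F'$, $j\in F\cap F'$, and $k\in F'\setminus F$. Give these two facilities cost $t^2/2$ and all others cost $\delta t^2/2$. For $I=\{i,k\}$, we have $(QM_I\mathbf{1})_j\to2$ as $\delta\downarrow0$. For small $\delta>0$, Lemma 3 shows that the exposure is not convex, and Theorem 2 applies. □

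For quadratic facility costs, the matrix condition in the laminar case also follows from the theory of ultrametric matrices (Martínez, Michon, and San Martín, 1994).

### 6.2 Matching the ambiguity set to the cost

Giving each product its own radius does not always help. Place five products on a cycle, with $Q_{ii}=5$, $Q_{i,i\pm1}=3$, and all other entries zero. The eigenvalues $5+6\cos(2\pi k/5)$ are positive. If a box were reliable, Lemma 3 with $I=\{i-1,i+1\}$ would give

$$\tfrac35(b_{i-1}+b_{i+1})\le b_i\quad\text{for every }i.$$

Summing over $i$ gives a contradiction. No box is reliable for this cost, and by Theorem 4(b) neither is any $\ell_r$ ball. There is nevertheless a reliable shape.

**Theorem 6.** *Suppose that $C$ is positively homogeneous of degree $\gamma>1$. Some $B$ makes $(C,B)$ reliable if and only if $\gamma\le2$. For $C(w)=\frac12w^\top Qw$, the ellipsoid $\{b:b^\top Q^{-1}b\le1\}$ is always reliable.*

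*Proof.* For every $B$ and $t>0$, homogeneity gives $H(tz)=t^{1/(\gamma-1)}H(z)$. If $\gamma>2$, this is strictly concave along any ray on which $H>0$. Condition (8) holds, so Theorem 2 applies.

Suppose that $\gamma\le2$, and put $k=(\gamma C)^{1/\gamma}$. This function is positive away from zero, is homogeneous of degree one, and has convex sublevel sets. It is therefore convex. Let $B$ be the convex hull of $\{\nabla k(w):w\ge0,\ |w|=1\}$ and a sufficiently small ball about zero. Convexity and Euler's identity give $h=k$ on the orthant.

Writing $w=rv$ in (3), with $r\ge0$ and $k(v)=1$, gives

$$H_\theta(z)=\Big(\max_{v\ge0,\ k(v)=1}z\cdot v-\theta\Big)_+^{1/(\gamma-1)}.$$

This is convex in $z$ for every $\theta$, so Theorem 1(a) applies. In the quadratic case the stated ellipsoid also has $h=k$ on the orthant. □

## 7 Conclusion

Under the conditions of Corollary 1, the distribution-free gain found by Keehan, Philpott, and Anderson persists exactly when the exposure is convex. When it is not, there are markets in which every fixed radius is worse than SAA at all large sample sizes. The test uses only the storage cost and the shape of the ambiguity set, so it can be carried out before any prices are observed.

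The guarantee does not select a radius, since the range of useful radii still depends on the distribution. Our criterion also concerns all sample sizes together. Which further costs retain the guarantee at a single small sample size remains open.

## References

Anderson, E. and A. Philpott (2022). "Improving Sample Average Approximation Using Distributional Robustness". In: *INFORMS Journal on Optimization* 4.1, pp. 90–124.

Berman, A. and R. J. Plemmons (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004). "Least Angle Regression". In: *Annals of Statistics* 32.2, pp. 407–499.

Gotoh, J., M. J. Kim, and A. E. B. Lim (2023). "A Data-Driven Approach to Beating SAA Out of Sample". In: *Operations Research*.

Hoerl, A. E. and R. W. Kennard (1970). "Ridge Regression: Biased Estimation for Nonorthogonal Problems". In: *Technometrics* 12.1, pp. 55–67.

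Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (n.d.). *Model predictive control and distributionally robust stochastic dynamic programming*. Manuscript.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (2025). "On the Out-of-Sample Performance of Stochastic Dynamic Programming and Model Predictive Control". In: *INFORMS Journal on Optimization*. DOI: 10.1287/ijoo.2024.0060. arXiv:2506.23097.

Lam, H. (2021). *On the Impossibility of Statistically Improving Empirical Optimization: A Second-Order Stochastic Dominance Perspective*. arXiv:2105.13419.

Mangasarian, O. L. (1976). "Linear Complementarity Problems Solvable by a Single Linear Program". In: *Mathematical Programming* 10, pp. 263–270.

Martínez, S., G. Michon, and J. San Martín (1994). "Inverse of Strictly Ultrametric Matrices are of Stieltjes Type". In: *SIAM Journal on Matrix Analysis and Applications* 15.1, pp. 98–106.

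Pang, J.-S. and R. Chandrasekaran (1985). "Linear Complementarity Problems Solvable by a Polynomially Bounded Pivoting Algorithm". In: *Mathematical Programming Study* 25, pp. 13–27.
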